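# A Short Proof of the Per-Action Regret Bounds for Sleeping Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the per-action regret bounds of Nguyen and Mehta (2024) for fully adversarial sleeping bandits. With $K$ arms, at most $A$ of which are active in each of $T$ rounds, these bounds are $O(\sqrt{TA\ln K})$ and $O(\sqrt{T\sqrt{AK}})$, together with high-probability versions. Existing proofs estimate the losses, control the second-order growth of a potential, and show that the estimates concentrate. We instead let the active arms pass weight to the pulled arm when it earns a reward. The total weight never changes, so no weight exceeds $K$. The logarithm of a single weight then gives the first bound in expectation, and its reciprocal gives it with high probability. Each takes a few lines and loses nothing in the constants. Weight-dependent learning rates give the second bound. Because the original theorems concern two specific algorithms, we also give a separate short, self-contained proof of all four exactly as stated.

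## 1 INTRODUCTION

A multi-armed bandit learner repeatedly pulls one of $K$ arms and sees the loss of that arm alone. In *sleeping bandits* (Kleinberg et al., 2010), only some of the arms can be pulled in a given round. The *per-action regret* compares the learner with an arm over the rounds in which that arm could have been pulled. This notion comes from the full-information problem of sleeping experts (Freund et al., 1997; Blum and Mansour, 2007).

For an adversary that controls both availability and losses, Nguyen and Mehta (2024) proved an $O(\sqrt{TA\ln K})$ bound for their algorithm SB-EXP3 and an $O(\sqrt{T\sqrt{AK}})$ bound for their algorithm FTARL. They also proved a high-probability version of each. The first bound is optimal up to the logarithmic factor. Nguyen et al. (2024) later analyzed SB-EXP3 with time-varying parameters.

The shortest existing route to these bounds that we know is the reduction that charges the learner's loss to every sleeping arm (Chernov and Vovk, 2009; Adamskiy et al., 2016), applied to importance-weighted losses. It needs three further ingredients:

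1. a second-order regret bound for exponential weights or Follow-the-Regularized-Leader (FTRL);
2. an inequality removing the sleeping arms from the second-order term;
3. for high probability, a concentration lemma for the loss estimates (Neu, 2015), applied both to the comparator and to the second-order term.

We show that an older update rule makes these ingredients unnecessary. It is the *reward-inaction* rule of mathematical psychology and economics (Bush and Mosteller, 1955; Cross, 1973; Arthur, 1993). We run it so that the total weight of the active arms is preserved, as Freund et al. (1997) do for sleeping experts, and we add uniform exploration as in Auer et al. (2002).

The closest work on updates of this kind is by Zimmert and Marinov (2024). They prove pseudo-regret bounds for linear updates in non-sleeping bandits, including one without importance weighting and one that approximates Tsallis-entropy FTRL. Their proofs for these two use Bregman divergences and second-order terms.

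Three other ideas are related to ours. Gaillard et al. (2014) conserve total weight under expert-dependent learning rates. Audibert and Bubeck (2010) use a logarithmic reward estimate for high-probability bounds, and a similar logarithm arises in our analysis. Zhang (2026) shifts the sampling probabilities of Tsallis FTRL so that they cancel a denominator in its analysis, which is also the role of our exploration term. Our contribution is the analysis of the combined rule, which we have not found in the literature.

### Overview of Main Results and Techniques

**Table 1.** The steps in proofs of the $O(\sqrt{TA\ln K})$ bound.

| Proof | Total weight | Sleeping arms | High probability |
|---|---|---|---|
| Nguyen and Mehta (2024) | Second-order growth bound | Decomposition lemma | Neu's lemma, twice |
| Reduction to experts | Second-order growth bound | Imputed losses and a comparison inequality | Neu's lemma, twice |
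| Section 3.1 (this work) | Constant | No step needed | Mean of one two-valued variable |

The paper is organized as follows. Complete proofs are in the appendix, and they use no result from the bandit literature.

- Section 2 states the four bounds (B1)–(B4) that form the main result of Nguyen and Mehta.
- Section 3.1 contains the main simplification. It attains (B1) and (B2), the two versions of the $O(\sqrt{TA\ln K})$ bound, for all values of their parameters. Section 3.2 attains (B3) by the same method, and (B4) with its last term doubled.
- Section 4 proves (B1)–(B4) for SB-EXP3 and FTARL themselves, with every constant intact. It is independent of Section 3.

## 2 PRELIMINARIES

In each round $t=1,\dots,T$, an adversary who knows the past chooses a nonempty set $\mathbb A_t\subseteq[K]$ of active arms and losses $\ell_{i,t}\in[0,1]$ for them. The learner sees $\mathbb A_t$, draws $i_t$ from a distribution $p_t$ on it, and sees $\hat\ell_t=\ell_{i_t,t}$. We also use the rewards $r_{i,t}=1-\ell_{i,t}$ and $\hat r_t=1-\hat\ell_t$. With $\mathbb T_a=\{t:a\in\mathbb A_t\}$, the regret against arm $a$ is

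$$R(a)=\sum_{t\in\mathbb T_a}(\hat\ell_t-\ell_{a,t})=\sum_{t\in\mathbb T_a}(r_{a,t}-\hat r_t).\tag{1}$$

**Notations.** We write $A_t=|\mathbb A_t|$, $A=\max_tA_t$, $\mathbb G_T=\bigcup_t\mathbb A_t$ and $G_T=|\mathbb G_T|$. The expectation $\mathbb E_t$ is over $i_t$, given the past and the adversary's choices in round $t$. Throughout, $\delta\in(0,1)$.

**The target bounds.** Theorems 2, 3, 7 and 8 of Nguyen and Mehta (2024) give the following bounds, where $\eta,\gamma>0$ and $\beta\in(0,1)$ are parameters. Bounds (B2) and (B4) hold with probability at least $1-\delta$.

$$\max_a\mathbb E[R(a)]\le\frac{\ln G_T}{\eta}+\frac\eta2\sum_tA_t,\tag{B1}$$

$$\max_aR(a)\le\frac{\ln G_T}{\eta}+\frac{\ln(2G_T/\delta)}{\gamma}+\Big(\frac\eta2+\gamma\Big)\sum_tA_t,\tag{B2}$$

$$\max_a\mathbb E[R(a)]\le\frac{K^{1-\beta}}{\eta(1-\beta)}+\frac{\eta}{2\beta}TA^\beta,\tag{B3}$$

$$\max_aR(a)\le\frac{K^{1-\beta}}{\eta(1-\beta)}+\frac{\eta}{\beta}TA^\beta+\gamma AT+\Big(\frac{\eta+\beta}{2\beta\gamma}+\frac12\Big)\ln\frac3\delta+\frac{\ln(3K/\delta)}{2\gamma}.\tag{B4}$$

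We use two elementary facts. First, if $Y_t$ is determined by the end of round $t$, the tower rule and Markov's inequality give

$$\mathbb E_t[e^{Y_t}]\le1\text{ for all }t\quad\Longrightarrow\quad\Pr\Big(\sum_tY_t>\ln\tfrac1\delta\Big)\le\delta.\tag{2}$$

Second, comparing derivatives gives

$$\ln(1+u)\ge\frac{u}{1+u/2}\qquad(u\ge0).\tag{3}$$

**Remark 1.** An adaptive adversary can make $A_t$, $A$ and $G_T$ random. The right-hand side of a pseudo-regret bound is then read in expectation, and tuning uses known upper bounds on these quantities. Our high-probability bounds hold with the realized values.

To take a union bound over the random set $\mathbb G_T$, we list its arms by first active round, breaking ties by index. Whether the $k$-th listed arm is active in round $t$, and which arm it is if so, are known before $i_t$ is drawn. Our arguments for a fixed arm therefore apply unchanged to the $k$-th listed arm. Arms outside $\mathbb G_T$ have zero regret.

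## 3 REGRET UPPER BOUNDS FROM CONSERVED WEIGHTS

### 3.1 Reward-Inaction for Sleeping Bandits

Algorithm 1 adds weight to the pulled arm in proportion to its reward, and then rescales the active arms to their previous total. It does not need to know $K$.

> **Algorithm 1: Reward-inaction for sleeping bandits**
>
> **Input:** $\eta,\kappa>0$. Every arm starts with weight $w_{i,1}=1$. In round $t$:
>
> 1. Compute $W_t=\sum_{i\in\mathbb A_t}w_{i,t}$ and the shares $s_{i,t}=w_{i,t}/W_t$ of the active arms.
> 2. Draw $i_t\in\mathbb A_t$ with probabilities
> $$p_{i,t}=\frac{s_{i,t}+\kappa}{1+\kappa A_t}.\tag{4}$$
> 3. Leave the inactive arms unchanged, and for $i\in\mathbb A_t$ set
> $$w_{i,t+1}=\frac{w_{i,t}+\eta\hat r_tW_t\,\mathbb 1\{i=i_t\}}{1+\eta\hat r_t}.\tag{5}$$

**Theorem 2.** *For every $\eta>0$, Algorithm 1 with $\kappa=\eta/2$ satisfies*

$$\max_a\mathbb E[R(a)]\le\frac{\ln G_T}{\eta}+\frac\eta2\sum_tA_t.$$

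*Tuning $\eta$ gives the bound $\sqrt{2TA\ln K}$.*

**Theorem 3.** *For every $\eta>0$, Algorithm 1 with $\kappa=\eta$ satisfies, with probability at least $1-\delta$,*

$$\max_aR(a)\le\frac{2.9\ln G_T+\ln(2/\delta)}{\eta}+\eta\sum_tA_t.$$

*Tuning $\eta$ gives the bound $O(\sqrt{TA\ln(K/\delta)})$.*

Theorem 2 is (B1). To obtain (B2) for given $\eta$ and $\gamma$, apply Theorem 3 with learning rate $\eta'=\eta/2+\gamma$. This suffices because $\eta'\ge\gamma$ and

$$\eta'\Big(\frac1\eta+\frac1\gamma\Big)=\frac32+\frac\gamma\eta+\frac{\eta}{2\gamma}\ge\frac32+\sqrt2>2.9.$$

**Analysis Sketch.** We follow only the weight of the comparator $a$. The total weight is conserved, so $w_{a,T+1}\le G_T$. Taking logarithms gives the following lemma.

**Lemma 4.** *For $t\in\mathbb T_a$, let $u_t=\mathbb 1\{i_t=a\}\,\eta r_{a,t}/s_{a,t}$. On every run,*

$$\eta R(a)\le\ln G_T+\sum_{t\in\mathbb T_a}\big(\eta r_{a,t}-\ln(1+u_t)\big).$$

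Under $\mathbb E_t$, the variable $u_t$ takes at most two values. Theorem 2 follows from a bound on $\mathbb E_t[\ln(1+u_t)]$, and Theorem 3 from a bound on $\mathbb E_t[1/(1+u_t)]$. In both, the numerator of (4) cancels the denominator that contains $s_{a,t}$.

**Remark 5.** The constant $2.9$ serves only to handle a random $G_T$. A plain union bound over $[K]$ replaces the numerator in Theorem 3 by $\ln(G_TK/\delta)$.

### 3.2 Reward-Inaction with Weight-Dependent Rates

To remove the logarithm, we give heavier arms larger learning rates. Each active arm puts up a stake, and the pulled arm collects a fraction $\hat r_t$ of every stake.

> **Algorithm 2: Reward-inaction with weight-dependent rates**
>
> **Input:** $\eta>0$, $\gamma\ge0$, $\alpha\in(0,1]$. Let $c=(1+\alpha)/2$. Every arm starts with weight $w_{i,1}=1$. In round $t$:
>
> 1. For $i\in\mathbb A_t$, compute the rate $\eta_{i,t}=\eta w_{i,t}^\alpha$ and the stake $b_{i,t}=\eta_{i,t}w_{i,t}/(1+\eta_{i,t})$.
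> 2. Compute $B_t=\sum_{i\in\mathbb A_t}b_{i,t}$ and the shares $s_{i,t}=b_{i,t}/B_t$.
> 3. Draw $i_t\in\mathbb A_t$ with probabilities
> $$p_{i,t}=\frac{s_{i,t}+c\eta_{i,t}+\gamma}{1+\epsilon_t},\qquad\epsilon_t=\sum_{j\in\mathbb A_t}(c\eta_{j,t}+\gamma).\tag{6}$$
> 4. Leave the inactive arms unchanged, and for $i\in\mathbb A_t$ set
> $$w_{i,t+1}=w_{i,t}+\hat r_t\big(B_t\mathbb 1\{i=i_t\}-b_{i,t}\big).\tag{7}$$

Both guarantees are stated in terms of

$$U=\frac1{\alpha\eta}+c\,\eta K^\alpha A^{1-\alpha}T+\gamma AT.$$

**Theorem 6.** *Algorithm 2 satisfies $\max_a\mathbb E[R(a)]\le U$. With $\gamma=0$ and $\alpha=1/2$, tuning $\eta$ gives the bound $\sqrt{6T\sqrt{AK}}$.*

**Theorem 7.** *For $\gamma>0$, Algorithm 2 satisfies $\max_aR(a)\le U+\ln(K/\delta)/\gamma$ with probability at least $1-\delta$. With $\alpha=1/2$, tuning $\eta$ and $\gamma$ gives the bound $\sqrt{6T\sqrt{AK}}+2\sqrt{TA\ln(K/\delta)}$.*

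Given the parameters $\beta$ and $\eta$ of (B3) or (B4), run Algorithm 2 with $\alpha=1-\beta$ and learning rate $\eta K^{-\alpha}$. Then

$$U=\frac{K^{1-\beta}}{\eta(1-\beta)}+\frac{2-\beta}{2}\,\eta TA^\beta+\gamma AT.$$

Since $2-\beta\le1/\beta$, Theorem 6 with $\gamma=0$ gives (B3). Theorem 7 gives (B4) with its last term doubled. The exact form of (B4) is proved in Section 4.

**Analysis Sketch.** The total weight is again conserved. We measure the comparator's weight by $g(w)=(1-w^{-\alpha})/\alpha$ in place of $\ln w$. Two uses of Bernoulli's inequality give the next lemma, and the rest proceeds as in Section 3.1.

**Lemma 8.** *For $t\in\mathbb T_a$, let $X_t=\mathbb 1\{i_t=a\}\,\hat r_t/(s_{a,t}+c\eta_{a,t})$. Then*

$$g(w_{a,t+1})-g(w_{a,t})\ge\eta(X_t-\hat r_t).$$

## 4 REGRET UPPER BOUNDS FOR SB-EXP3 AND FTARL

We now turn to the two algorithms of Nguyen and Mehta (2024). Both use the estimates

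$$\tilde\ell_{i,t}=\frac{\ell_{i,t}\mathbb 1\{i=i_t\}}{p_{i,t}+\gamma}\qquad(i\in\mathbb A_t).$$

Write $x_t=\tilde\ell_{i_t,t}$ and $m_t=\hat\ell_t-\gamma x_t=p_{i_t,t}x_t\in[0,1]$.

**SB-EXP3** starts from weights $w_{i,1}=1$ and takes $p_t$ proportional to $w_t$ on $\mathbb A_t$. It multiplies the weight of each active arm $i$ by $\exp(\eta(m_t-\tilde\ell_{i,t}))$.

**FTARL** sets $\tilde\ell_{i,t}=m_t$ for inactive arms and takes $p_t$ proportional to $q_t$ on $\mathbb A_t$. Here $q_t$ is the probability vector on $[K]$ that minimizes

$$F_t(q)=\frac{1-\sum_iq_i^\beta}{\eta(1-\beta)}+\sum_{\tau<t}\langle q,\tilde\ell_\tau\rangle.$$

**Theorem 9** (Nguyen and Mehta, 2024). *Let $\eta>0$ and $\beta\in(0,1)$. For $\gamma=0$, SB-EXP3 satisfies (B1) and FTARL satisfies (B3). For $\gamma>0$, SB-EXP3 satisfies (B2) and FTARL satisfies (B4), each with probability at least $1-\delta$.*

The original statements also assume $\gamma\ge\eta/2$ in (B2) and $\eta,\gamma<1$ in (B4). Our proof needs neither assumption.

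**Analysis Sketch.** This proof keeps the original outline: bound the estimated regret, then pass to the true losses. The saving comes from describing each round by the two numbers $p_{i_t,t}$ and $x_t$. The decomposition lemma for SB-EXP3 then disappears, and the local-norm comparison lemma for FTARL becomes a coordinatewise inequality.

To treat the algorithms together, set $\beta=1$ and $D=\ln(G_T)/\eta$ for SB-EXP3. For FTARL, set $D=K^{1-\beta}/(\eta(1-\beta))$.

**Lemma 10.** *On every run of either algorithm, every arm $a$ satisfies*

$$\sum_{t\in\mathbb T_a}(m_t-\tilde\ell_{a,t})\le D+\frac{\eta}{2\beta}\sum_{t=1}^Tp_{i_t,t}^{1-\beta}x_t.$$

## 5 CONCLUSION

The near-optimal per-action regret bounds for sleeping bandits follow from the fact that one arm cannot hold more than the total weight. When the update conserves this total, sleeping arms need no separate treatment. The pseudo-regret and high-probability bounds each reduce to one conditional expectation.

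We treated fixed parameters and did not revisit the extensions or the lower bound of Nguyen and Mehta (2024). It would be interesting to find an equally short argument for time-varying learning rates.

## References

Adamskiy, D., Koolen, W. M., Chernov, A., and Vovk, V. (2016). A closer look at adaptive regret. *Journal of Machine Learning Research*, 17(23):1–21.

Arthur, W. B. (1993). On designing economic agents that behave like human agents. *Journal of Evolutionary Economics*, 3:1–22.

Audibert, J.-Y. and Bubeck, S. (2010). Regret bounds and minimax policies under partial monitoring. *Journal of Machine Learning Research*, 11:2785–2836.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77.

Blum, A. and Mansour, Y. (2007). From external to internal regret. *Journal of Machine Learning Research*, 8:1307–1324.

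Bush, R. R. and Mosteller, F. (1955). *Stochastic Models for Learning*. Wiley.

Chernov, A. and Vovk, V. (2009). Prediction with expert evaluators' advice. In *Algorithmic Learning Theory*, pages 8–22.

Cross, J. G. (1973). A stochastic learning model of economic behavior. *Quarterly Journal of Economics*, 87(2):239–266.

Freund, Y., Schapire, R. E., Singer, Y., and Warmuth, M. K. (1997). Using and combining predictors that specialize. In *ACM Symposium on Theory of Computing*, pages 334–343.

Gaillard, P., Stoltz, G., and van Erven, T. (2014). A second-order bound with excess losses. In *Conference on Learning Theory*.

Kleinberg, R., Niculescu-Mizil, A., and Sharma, Y. (2010). Regret bounds for sleeping experts and bandits. *Machine Learning*, 80:245–272.

Neu, G. (2015). Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *Advances in Neural Information Processing Systems*, volume 28.

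Nguyen, Q. and Mehta, N. A. (2024). Near-optimal per-action regret bounds for sleeping bandits. In *AISTATS*, PMLR 238:2827–2835. Theorem numbers refer to arXiv:2403.01315.

Nguyen, Q., Mehta, N. A., and Guzmán, C. (2024). Beyond minimax rates in group distributionally robust optimization via a novel notion of sparsity. arXiv:2410.00690.

Orabona, F. (2019). A modern introduction to online learning. arXiv:1912.13213.

Zhang, M. (2026). Achieving minimax-optimal first-order and best-of-both-worlds regret simultaneously in multi-armed bandits. arXiv:2610.39457.

Zimmert, J. and Marinov, T. V. (2024). Incentive-compatible bandits: Importance weighting no more. arXiv:2405.06480.

## A PROOFS FOR SECTION 3.1

### A.1 Proof of Lemma 4

The right-hand sides of (5) sum to $W_t$, so the weights of the arms in $\mathbb G_T$ always sum to $G_T$. Weights are positive, hence $w_{a,T+1}\le G_T$. Each round $t\in\mathbb T_a$ multiplies the weight of $a$ by $(1+u_t)/(1+\eta\hat r_t)$. Using $\ln(1+x)\le x$,

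$$\ln G_T\ge\ln w_{a,T+1}\ge\sum_{t\in\mathbb T_a}\big(\ln(1+u_t)-\eta\hat r_t\big).$$

By (1), this is the claim. ∎

### A.2 Proof of Theorem 2

Let $t\in\mathbb T_a$. By (3), $r_{a,t}\le1$, and (4) with $\kappa=\eta/2$,

$$\mathbb E_t[\ln(1+u_t)]\ge p_{a,t}\,\frac{\eta r_{a,t}}{s_{a,t}+\eta/2}=\frac{\eta r_{a,t}}{1+\eta A_t/2}\ge\eta r_{a,t}-\frac{\eta^2A_t}{2}.$$

Take expectations in Lemma 4 and divide by $\eta$. ∎

### A.3 Proof of Theorem 3

Let $t\in\mathbb T_a$. By $r_{a,t}\le1$ and (4) with $\kappa=\eta$,

$$\mathbb E_t\Big[\frac1{1+u_t}\Big]=1-p_{a,t}\,\frac{\eta r_{a,t}}{s_{a,t}+\eta r_{a,t}}\le1-\frac{\eta r_{a,t}}{1+\eta A_t}\le e^{-\eta r_{a,t}+\eta^2A_t}.$$

So (2) applies with $Y_t=\eta r_{a,t}-\ln(1+u_t)-\eta^2A_t$ for $t\in\mathbb T_a$ and $Y_t=0$ otherwise. By Lemma 4, for any $\delta'\in(0,1)$, with probability at least $1-\delta'$,

$$\eta R(a)\le\ln G_T+\eta^2\sum_tA_t+\ln(1/\delta').$$

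For the $k$-th arm in the list of Remark 1, take $\delta'=\delta/(2k^{1.9})$. Since $\sum_{k\ge1}k^{-1.9}<2$ and every listed arm has $k\le G_T$, a union bound finishes the proof. ∎

## B PROOFS FOR SECTION 3.2

### B.1 Proof of Lemma 8

The function $g$ is concave and increasing, with $g(1)=0$. For $u\ge0$,

$$g(1+u)\ge\frac{u}{1+cu}.\tag{8}$$

Indeed, both sides vanish at $0$, their derivatives are $(1+u)^{-2c}$ and $(1+cu)^{-2}$, and $(1+u)^c\le1+cu$ by Bernoulli's inequality.

Fix $i_t$ and regard both sides of the lemma as functions of $\hat r_t\in[0,1]$. By (7), the left side is concave. The right side is linear, and both vanish at $0$. It is therefore enough to treat $\hat r_t=1$.

Drop the index $t$. After paying its stake, arm $a$ has weight $v=w_a/(1+\eta_a)$. By Bernoulli's inequality,

$$g(w_a)-g(v)=w_a^{-\alpha}\,\frac{(1+\eta_a)^\alpha-1}{\alpha}\le w_a^{-\alpha}\eta_a=\eta.$$

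This settles the case in which $a$ is not pulled. If $a$ is pulled, it also collects $B$. Since $b_a=\eta_av$, we have $B/v=\eta_a/s_a$. By (8) and $v\le w_a$,

$$g(v+B)-g(v)=v^{-\alpha}g\Big(1+\frac{\eta_a}{s_a}\Big)\ge\frac{w_a^{-\alpha}\eta_a}{s_a+c\eta_a}=\eta X.$$

Subtracting the previous inequality from this one proves the claim. ∎

### B.2 Proofs of Theorems 6 and 7

The update (7) keeps the weights positive and preserves their sum, which is $K$. Thus $g(w_{a,T+1})\le g(K)\le1/\alpha$. By concavity, $\sum_{i\in\mathbb A_t}w_{i,t}^\alpha\le K^\alpha A_t^{1-\alpha}$, so $1/(\alpha\eta)+\sum_t\epsilon_t\le U$. Summing Lemma 8 now gives

$$R(a)\le U+\sum_{t\in\mathbb T_a}(r_{a,t}-\epsilon_t-X_t).\tag{9}$$

By (6), $\mathbb E_t[X_t]\ge r_{a,t}/(1+\epsilon_t)\ge r_{a,t}-\epsilon_t$. Taking expectations in (9) proves Theorem 6.

For $\gamma>0$, the inequality $e^{-x}\le1/(1+x)$ for $x\ge0$ and (6) give

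$$\mathbb E_t[e^{-\gamma X_t}]\le1-\frac{p_{a,t}\,\gamma r_{a,t}}{s_{a,t}+c\eta_{a,t}+\gamma r_{a,t}}\le1-\frac{\gamma r_{a,t}}{1+\epsilon_t}\le e^{-\gamma(r_{a,t}-\epsilon_t)}.$$

By (2), the sum in (9) exceeds $\ln(K/\delta)/\gamma$ with probability at most $\delta/K$. A union bound over $[K]$ proves Theorem 7. ∎

## C PROOFS FOR SECTION 4

### C.1 Proof of Lemma 10

Within round $t$, write $p=p_{i_t,t}$ and $x=x_t$, so that $m_t=px\le1$.

**SB-EXP3.** Round $t$ multiplies the total weight of the active arms by

$$e^{\eta px}\big(1-p+pe^{-\eta x}\big)\le e^{p(\eta x-1+e^{-\eta x})}\le e^{\eta^2px^2/2}\le e^{\eta^2x/2}.$$

It multiplies all other weights by $1\le e^{\eta^2x/2}$. The weights in $\mathbb G_T$ initially sum to $G_T$, so $w_{a,T+1}\le G_T\exp(\frac{\eta^2}{2}\sum_tx_t)$. Taking logarithms and dividing by $\eta$ gives the claim.

**FTARL.** Write $q=q_t$, $z=\tilde\ell_t\ge0$ and $W=\sum_{i\in\mathbb A_t}q_i$. Then $\langle q,z\rangle=Wpx+(1-W)m_t=m_t$.

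Every arm satisfies $q_i^{1-\beta}z_i\le p^{1-\beta}x$. For the pulled arm this holds because $q_i\le p$, and for the others because $z_i\le px$. Multiplying by $q_iz_i$ and summing gives

$$\sum_iq_i^{2-\beta}z_i^2\le m_t\,p^{1-\beta}x\le p^{1-\beta}x.\tag{10}$$

The remaining step is the usual local-norm calculation (see Orabona, 2019), which we include in full. The minimizers $q_t$ have positive coordinates, because the regularizer has slope $-\infty$ at zero. Hence $\nabla F_t(q_t)$ is orthogonal to $d=q_t-q_{t+1}$. By Taylor's theorem, for some $\xi$ on the segment from $q_t$ to $q_{t+1}$,

$$m_t+F_t(q_t)-F_{t+1}(q_{t+1})=\sum_i\Big(z_id_i-\frac{\beta}{2\eta}\xi_i^{\beta-2}d_i^2\Big)\le\frac{\eta}{2\beta}\sum_iq_i^{2-\beta}z_i^2.$$

For the inequality, a term with $d_i\le0$ is nonpositive. For a term with $d_i>0$, use $\xi_i\le q_i$ and maximize the quadratic in $d_i$.

Now apply (10) and sum over $t$. We have $F_1(q_1)\ge-D$. Comparing $q_{T+1}$ with the point mass at $a$ gives $F_{T+1}(q_{T+1})\le\sum_t\tilde\ell_{a,t}$. The claim follows because $m_t-\tilde\ell_{a,t}=0$ for $t\notin\mathbb T_a$. ∎

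### C.2 Proof of Theorem 9

For coefficients $\theta_{i,t}\in[0,1]$ known before $i_t$ is drawn, define

$$Z(\theta)=\sum_t\sum_{i\in\mathbb A_t}\theta_{i,t}(\tilde\ell_{i,t}-\ell_{i,t}).$$

Let $H=\gamma+\frac{\eta}{2\beta}$. Let $Z_a$ correspond to $\theta_{i,t}=\mathbb 1\{i=a\}$, and let $Z_0$ correspond to $\theta_{i,t}=(\gamma+\frac{\eta}{2\beta}p_{i,t}^{1-\beta})/H$. Using $\hat\ell_t=m_t+\gamma x_t$, $\ell_{i,t}\le1$ and $\sum_{i\in\mathbb A_t}p_{i,t}^{1-\beta}\le A_t^\beta$, Lemma 10 gives

$$R(a)\le D+\sum_t\Big(\gamma A_t+\frac{\eta}{2\beta}A_t^\beta\Big)+Z_a+HZ_0.\tag{11}$$

For $\gamma=0$, every $Z(\theta)$ has mean zero. This proves (B1) and (B3).

For $\gamma>0$, we repeat a computation of Neu (2015). By (3) with $u=2\gamma\theta_{i,t}\ell_{i,t}/p_{i,t}$,

$$\mathbb E_t\big[e^{2\gamma\theta_{i_t,t}x_t}\big]\le\sum_{i\in\mathbb A_t}p_{i,t}\Big(1+\frac{2\gamma\theta_{i,t}\ell_{i,t}}{p_{i,t}}\Big)\le\exp\Big(2\gamma\sum_{i\in\mathbb A_t}\theta_{i,t}\ell_{i,t}\Big).$$

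So by (2), $Z(\theta)\le\ln(1/\delta')/(2\gamma)$ with probability at least $1-\delta'$. We take $\delta'=\delta/2$ for $Z_0$ and divide the other $\delta/2$ among the arms.

For FTARL, take $\delta'=\delta/(2K)$ for each arm. With probability at least $1-\delta$, every $a$ satisfies

$$Z_a+HZ_0\le\frac{\ln(2K/\delta)}{2\gamma}+\Big(\frac{\eta}{4\beta\gamma}+\frac12\Big)\ln\frac2\delta.$$

Substituting into (11) gives (B4), term by term.

For SB-EXP3, we may assume $H\le1$, since otherwise (B2) follows from $R(a)\le T$. For the $k$-th arm in the list of Remark 1, take $\delta'=\delta/(2\max\{k,2\}^2)$. These values sum to less than $\delta/2$. A run with $G_T=1$ has zero regret. On all other runs, outside an event of probability at most $\delta$, every $a\in\mathbb G_T$ satisfies

$$Z_a+HZ_0\le\frac{\ln(2G_T^2/\delta)+\ln(2/\delta)}{2\gamma}=\frac{\ln(2G_T/\delta)}{\gamma}.$$

Substituting into (11) gives (B2). ∎
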